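\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\adj}{adj}
\newcommand{\dR}{\mathbf{R}}
\newcommand{\dF}{\mathbf{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{The Value Functions of Two-State Bayesian Games with Bounded Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the value of a finite zero-sum Bayesian game with two states of nature, as a function of the prior.
When each player has $n$ strategies and the payoffs lie in $[-1,1]$, we prove that the largest number of times
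the slope of the value can swing between $-\delta$ and $\delta$ is $n^{\Theta(\log n)}$, for every fixed $\delta\in(0,2)$.
We also find the least bound on the payoffs under which a given value function can be generated,
and show that coming within a constant factor of this bound may require exponentially more strategies.
\end{abstract}

\section{Introduction}

A \emph{linear game} is a finite two-player zero-sum game whose payoffs are affine functions of a parameter $z$.
For $z\in[0,1]$ it is the strategic form of a Bayesian game with two states of nature and prior $z$.
Ashkenazi-Golan, Solan, and Zseleva (2019) characterized the value functions of games with polynomial payoffs,
and observed that the value functions of linear games on $[0,1]$ are exactly the continuous piecewise rational functions.
Their construction controls neither the payoffs nor the number of strategies.
In this paper we ask to what extent these can be controlled.

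The payoffs alone can be controlled perfectly. A continuous piecewise rational function is generated by payoffs in $[-1,1]$
if and only if its tangent lines stay in $[-1,1]$ over $[0,1]$.
However, small payoffs must be paid for with strategies.
We exhibit a function that meets this condition and is generated by $O(n)$ strategies,
yet needs $\exp(n/(72M^2))$ strategies once the payoffs are confined to $[-M,M]$.
For fixed $M>1$, an exponential loss is the worst possible.

Our main result measures how complicated the value can be when both resources are limited.
With $n$ strategies and unrestricted payoffs, its slope can swing between $-1$ and $1$ exponentially many times.
With payoffs in $[-1,1]$, the maximal number of swings is $n^{\Theta(\log n)}$.

There are two reasons to bound the payoffs.
First, many models come with a bound, as when payoffs are probabilities of winning.
Second, the bound lets an observer learn about the game from its value:
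a value function with $T$ swings reveals that some player has $\exp(\Omega(\sqrt{\log T}))$ strategies,
and the number of swings reveals no more than that.

Mills (1956) expressed the slope of the value through the optimal strategies, which gives the easy half of our characterization.
Murty (1980) showed that a parametric linear program can have exponentially many breakpoints,
and Gusfield (1980) and Carstensen (1983) found the order $n^{\Theta(\log n)}$ for parametric shortest paths.
In these problems the value is convex or concave, so its slope does not swing back and forth.
When the parameter enters the constraint matrix the value may have several local extrema,
and Boveroux, Carvalho, Lodi, and Louveaux (2026) proved that optimizing it is NP-hard.
We know of no earlier results on how a bound on the payoffs limits the oscillation of the value.

Our methods come from communication complexity, by viewing two mixed strategies as simultaneous messages drawn with private coins.
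In that model, testing the equality of two $m$-bit strings takes $\Theta(\sqrt m)$ bits
(Ambainis (1996), Newman and Szegedy (1996), Babai and Kimmel (1997); see also Bottesch, Gavinsky, and Klauck (2015)).
This square root is the source of the order $n^{\Theta(\log n)}$.
The new difficulty is that players, unlike the parties to a protocol, send their prescribed messages only if it is optimal to do so.

Section~\ref{sec:model} presents the model and the results, and Section~\ref{sec:proofs} contains the proofs.
Section~\ref{sec:discussion} shows that the characterization fails with three states of nature.

\section{The Model and the Main Results}
\label{sec:model}

For an affine function $L:\dR\to\dR$ write $\|L\|:=\max\{|L(0)|,|L(1)|\}$.

\begin{definition}
A \textup{linear game} is a finite matrix $G=(G_{a,b})$ whose entries are affine functions of $z$.
Player~1, the maximizer, chooses a row, and Player~2 chooses a column.
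\begin{itemize}
\item The \textup{size} of $G$ is the larger of the number of rows and the number of columns.
\item The \textup{stakes} of $G$ are $\|G\|:=\max_{a,b}\|G_{a,b}\|$.
\item The \textup{value function} of $G$ is $u(z):=\val G(z)$.
\end{itemize}
\end{definition}

Thus $G(0)$ and $G(1)$ are the payoff matrices in the two states, and the stakes are the largest absolute payoff.
We denote by $G':=G(1)-G(0)$ the matrix of slopes.
Unless another domain is specified, value functions are considered on $[0,1]$.

A function on $[0,1]$ is \emph{piecewise rational} if $[0,1]$ is a finite union of intervals on each of which the function is rational.
For a continuous piecewise rational function $u$, let
\[ \|u\|:=\sup_s\ \max\bigl\{|u(s)-su'(s)|,\ |u(s)+(1-s)u'(s)|\bigr\}, \]
where $s$ ranges over the points of differentiability.
This is the supremum of $\|L\|$ over the tangent lines $L$ of $u$, and it is finite.

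\begin{theorem}\label{thm:stakes}
Let $u:[0,1]\to\dR$ be continuous and piecewise rational.
The minimum of the stakes over all linear games with value function $u$ exists and equals $\|u\|$.
\end{theorem}

\begin{definition}
Let $\delta>0$. A function $u$ has \textup{$T$ oscillations of slope $\delta$} if it is differentiable at points
$0<z_1<\dots<z_T<1$ such that the numbers $u'(z_1),\dots,u'(z_T)$ alternate in sign and have absolute value at least $\delta$.
\end{definition}

Let $T_\delta(n)$ be the largest number of oscillations of slope $\delta$ of the value function of a linear game
with size at most $n$ and stakes at most $1$.
The slopes of such a function lie in $[-2,2]$.
The next theorem is our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that for every $\delta\in(0,2)$ and every sufficiently large $n$ (depending on $\delta$),
\[ n^{(\log_2 n)/100}\ \le\ T_\delta(n)\ \le\ n^{C\delta^{-2}\log_2 n}. \]
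\end{theorem}

Let $u_n(z)$ be the distance from $z$ to the $n$th stage of the middle-thirds Cantor set,
which consists of $2^n$ closed intervals of length $3^{-n}$.
Each tangent line of $u_n$ is $0$ or $\pm(z-c)$ with $c\in[0,1]$, so $\|u_n\|\le1$.
The function $u_n$ has $2^{n+1}-2$ oscillations of slope $1$.

\begin{theorem}\label{thm:price}
Let $n\ge1$.
\begin{enumerate}
\item[(i)] The function $u_n$ is the value function of a linear game of size at most $4n+17$.
\item[(ii)] Every linear game with value function $u_n$ and stakes at most $M$ has size at least $\exp(n/(72M^2))$.
\item[(iii)] For every $M>1$ there is a constant $C_M$ with the following property.
If $u$ is the value function of a linear game of size $n$ and $\|u\|\le1$,
then $u$ is the value function of a linear game with stakes at most $M$ and size at most $(C_M)^n$.
\end{enumerate}
\end{theorem}

\section{Proofs}
\label{sec:proofs}

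\subsection{Basic properties}

We first collect some facts on the optimal strategies.

\begin{proposition}\label{prop:A}
Let $G$ be a linear game of size $n$ with value function $u$.
\begin{enumerate}
\item[(A.1)] If $x$ is optimal for Player~1 at $z$ and $y$ is optimal for Player~2 at $w$, then
$u(z)-u(w)\le (z-w)\,x^TG'y$.
\item[(A.2)] One can cut $[0,1]$ into $2^{O(n)}$ intervals, in the interior of each of which there are optimal strategies
$x(z),y(z)$, rational in $z$, such that
\[ x(z)^TG(z)y(w)=u(z)\quad\text{and}\quad x(z)^TG(w)y(w)=u(w) \]
for all $z,w$. Thus the affine function $x(z)^TGy(w)$ is the secant of $u$ through $z$ and $w$, or the tangent if $z=w$.
\item[(A.3)] Let $L$ be the right tangent of $u$ at $0$, and let $\ep>0$.
On some interval $[0,\rho]$ with $\rho>0$, the function $u$ is the value function of a linear game whose entries
are within $\ep$ of $L$ and are convex combinations of entries of $G$.
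\end{enumerate}
\end{proposition}

\begin{proof}
Statement~(A.1) follows from $u(z)\le x^TG(z)y$ and $u(w)\ge x^TG(w)y$.

For Statement~(A.2) we use the theorem of Shapley and Snow (1950):
every matrix game has a square submatrix $K$ such that $D:=\one^T\adj(K)\one\ne0$, the value is $\det(K)/D$,
and the vectors $\one^T\adj(K)/D$ and $\adj(K)\one/D$, completed by zeros, are optimal.
Whether a given submatrix of $G(z)$ has this property is determined by the signs of at most $4n+1$ polynomials of degree at most $n$.
There are at most $4^n$ submatrices. Cut $[0,1]$ at the roots of all these polynomials that are not identically zero.
In the interior of each resulting interval a single submatrix works.
The strategy $x(z)$ yields $u(z)$ against each of its columns, and $y(w)$ yields $u(w)$ against each of its rows.
This gives the two identities. The claim on the tangent follows by continuity.

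For Statement~(A.3), consider the first of these intervals.
The functions $x(z)$ and $y(z)$ are rational and bounded, so they have limits $x_0$ and $y_0$ as $z\downarrow0$, and $x_0^TGy_0=L$.
Fix a small $\theta>0$. Replace each pure strategy $a$ of Player~1 by the mixture $(1-\theta)x_0+\theta a$, and do the same for Player~2.
The new entries are as required.
For small $z$ we have $x(z)\ge(1-\theta)x_0$ and $y(z)\ge(1-\theta)y_0$ in every coordinate.
Hence $x(z)$ and $y(z)$ remain available, and the value does not change.
\end{proof}

\begin{proposition}\label{prop:B}
Let $u:[0,1]\to\dR$ be continuous and piecewise rational.
\begin{enumerate}
\item[(B.1)] If $u$ is the value function of a linear game with stakes at most $1$, then $\|u\|\le1$.
\item[(B.2)] If $\|u\|\le1$, then $\|L\|\le1$ for every secant $L$ of $u$.
\item[(B.3)] Let $\|u\|\le1\le M$, and cut $[0,1]$ into intervals $I_1,\dots,I_K$.
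Suppose that on $I_k$ the function $u$ is the value function of a linear game $G_k$ of size $N_k$ with $\|G_k\|\le M$.
Then $u$ is the value function of a linear game with stakes at most $M$ and size at most $N_1+\dots+N_K$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $L$ is the tangent of $u$ at $z$, then the derivatives of $(1\pm u(z))/z$ and $(1\pm u(z))/(1-z)$ are
$-(1\pm L(0))/z^2$ and $(1\pm L(1))/(1-z)^2$. Hence $\|u\|\le1$ if and only if, on $(0,1)$,
\begin{equation}\label{eq:mono}
\frac{1\pm u(z)}{z}\ \text{ are nonincreasing and }\ \frac{1\pm u(z)}{1-z}\ \text{ are nondecreasing.}
\end{equation}
If $\|G\|\le1$, then each entry of $G$ satisfies \eqref{eq:mono}.
The value is monotone in the entries and commutes with increasing affine transformations, so it satisfies \eqref{eq:mono} too.
This proves Statement~(B.1).
If an affine function $L$ agrees with $u$ at two points of $(0,1)$, then \eqref{eq:mono} at these two points gives
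$1\pm L(0)\ge0$ and $1\pm L(1)\ge0$. Statement~(B.2) follows, the endpoints being covered by continuity.

For Statement~(B.3), fix $c\in(0,1)$ and note that $|u(c)|\le1$.
Among the affine functions $L$ with $\|L\|\le1$ and $L(c)=u(c)$, the one with the largest slope satisfies $L(0)=-1$ or $L(1)=1$.
In both cases \eqref{eq:mono} gives $L\le u$ on $[0,c]$ and $L\ge u$ on $[c,1]$.
The one with the smallest slope satisfies the reverse inequalities.
So for all $k\ne k'$ there is an affine function $L_{k,k'}$ with $\|L_{k,k'}\|\le1$ that is at least $u$ on $I_k$ and at most $u$ on $I_{k'}$.
Form the block matrix whose $k$th diagonal block is $G_k$, and whose block $(k,k')$ has all its entries equal to $L_{k,k'}$.
For $z\in I_k$, each player guarantees $u(z)$ by playing optimally in $G_k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stakes}}

If $0\le f,g\le e$ and $e>0$, then
\begin{equation}\label{eq:two}
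\val\begin{pmatrix}0&f\\ g&f+g-e\end{pmatrix}=\frac{fg}{e}.
\end{equation}
Indeed, playing the second row with probability $f/e$ is equalizing, and so is playing the second column with probability $g/e$.

Suppose that the four entries in \eqref{eq:two} are value functions of linear games.
Let the players choose a row and a column in \eqref{eq:two} together with a strategy in each of the four games,
and let the payoff be the one in the selected game. By using independent optimal strategies, each player guarantees $fg/e$.
Hence $fg/e$ is the value function of a linear game, \emph{each of whose entries is an entry of one of the four games}.

The value functions of linear games on a compact interval form a vector space
(Ashkenazi-Golan, Solan, and Zseleva (2019), Proposition~3.1 and Section~4).
Taking for $e$ a large constant shows that this space is closed under products of nonnegative functions, and hence under all products.
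Taking for $f=g$ a small constant shows that it contains the reciprocals of its positive members.
We recover their observation that it contains every rational function with no pole in the interval.

\begin{proposition}\label{prop:flat}
Let $m\ge2$, let $\psi$ be a rational function with $0<\psi(0)<\infty$, and let $\ep>0$.
On some interval $[0,\rho]$ with $\rho>0$, the function $t^m\psi(t)$ is the value function of a linear game
whose entries have the form $\alpha t-\beta$ with $\alpha,\beta\in[0,\ep]$.
\end{proposition}

\begin{proof}
Call a function \emph{admissible} if it has such a representation with $\alpha,\beta\in[0,\infty)$.
The tangent of $t^m\psi(t)$ at $0$ is zero, so by Statement~(A.3) it suffices to show that this function is admissible.

We use induction on $m$. For $a>0$ set $f:=at$, $g:=t^{m-1}/a$, and $e:=1/\psi$.
The functions $0$ and $f$ are admissible. So is $g$, directly if $m=2$ and by induction otherwise.
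For large $a$, the tangent at $0$ of the rational function $f+g-e$ is $\alpha t-\beta$ with $\alpha,\beta>0$.
By Statement~(A.3), this function is admissible as well.
For small $t\ge0$ we have $0\le f,g\le e$, and therefore $fg/e=t^m\psi(t)$ is admissible.
\end{proof}

We now prove the theorem. If $\|u\|=0$ then $u=0$.
By Statement~(B.1) and scaling, it remains to show that a function with $\|u\|\le1$ is generated with stakes at most $1$.
By compactness and Statement~(B.3), it suffices to do so in each one-sided neighborhood of each point.
By the symmetry $z\mapsto1-z$, we need only consider a right neighborhood of a point $c\in[0,1)$.

Let $L$ be the right tangent of $u$ at $c$, so that $\|L\|\le1$. If $u=L$ to the right of $c$, we are done.
Otherwise, exchanging the players if necessary, we may assume that the leading term of $u-L$ is a positive multiple of $(z-c)^m$, with $m\ge2$.

Let $\mathcal K$ be the cone generated by the affine functions $L_1-L$ with $\|L_1\|\le1$.
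These functions form a polygon that contains $0$.
Hence $\mathcal K$ is closed and convex, and $\|L+L_2\|\le1$ for all sufficiently small $L_2\in\mathcal K$.
For $s$ slightly larger than $c$, the tangent of $u-L$ at $s$ lies in $\mathcal K$,
and it is a positive multiple of $z-c_s$ for some $c_s\in(c,s)$.
Letting $s\downarrow c$ shows that $P:=z-c$ lies in $\mathcal K$.
Fix one such $s$ and set $Q:=c_s-z$, so that $-Q\in\mathcal K$ and $Q(c)>0$.

In the variable $t:=P/Q$ we have $(u-L)/Q=t^m\psi(t)$, with $\psi$ rational and $\psi(0)>0$.
By Proposition~\ref{prop:flat}, in a right neighborhood of $c$ the function $u$ is the value function of a game
with entries $L+\alpha P-\beta Q$, where $\alpha,\beta\in[0,\ep]$.
For small $\ep$ its stakes are at most $1$. This proves Theorem~\ref{thm:stakes}.

\subsection{Making prescribed strategies optimal}

The \emph{nonnegative rank} of a function $S(z,w)$ is the least $R$ such that
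$S(z,w)=\sum_{p=1}^R\alpha_p(z)\beta_p(w)$ for some nonnegative functions $\alpha_p,\beta_p$.

Suppose that we prescribe a pair of strategies for each parameter, and that no player gains by switching to the strategy prescribed for another parameter.
The next proposition removes all other profitable deviations, at almost no cost in the slopes.
It adapts to games the factorization theorem of Yannakakis (1991) for polytopes.

\begin{proposition}\label{prop:bets}
Let $G$ be a linear game of size $N$, let $Z\subset\dR$ be bounded, and let $v:Z\to\dR$ be bounded.
Let $x(z)$ and $y(z)$, for $z\in Z$, be mixed strategies such that
\[ S_1(z,w):=x(z)^TG(z)y(w)-v(z),\qquad S_2(z,w):=v(w)-x(z)^TG(w)y(w) \]
have nonnegative rank at most $R$.
Then for every $\ep>0$ there is a linear game $H$ of size at most $2N+2R+3$ such that $\val H(z)=v(z)$ on $Z$
and $\max|H'_{a,b}|\le(1+\ep)\max|G'_{a,b}|$.
\end{proposition}

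\begin{proof}
Write $S_1(z,w)=\sum_p\alpha_p(z)\beta_p(w)$ and $S_2(z,w)=\sum_p\beta^*_p(z)\alpha^*_p(w)$.
Since $S_1$ and $S_2$ are bounded, we may take all factors to be bounded.
After rescaling, and adding an index $p=0$ with $\alpha_0=\alpha_0^*=0$,
we may assume that $\beta(w)$ and $\beta^*(z)$ are probability vectors on $\{0,\dots,R\}$.

The \emph{labels} of a player are his strategies in $G$, the indices $0,\dots,R$, and a symbol $\star$.
Choose $\theta,\mu>0$ with $\theta+2\mu=1$ and $\theta^{-2}\le1+\ep$. Define vectors indexed by labels:
\begin{align*}
\bar x(z)&:=(\theta x(z),\,\mu\beta^*(z),\,\mu), & \bar\alpha(z)&:=(0,\,\alpha(z)/\mu,\,0),\\
\bar y(w)&:=(\theta y(w),\,\mu\beta(w),\,\mu), & \bar\alpha^*(w)&:=(0,\,\alpha^*(w)/\mu,\,0).
\end{align*}
Let $\bar G$ be the matrix $\theta^{-2}G$, extended by zeros to all pairs of labels, and set
\[ e(z):=v(z)\one+\bar\alpha(z)-\bar G(z)^T\bar x(z),\qquad f(w):=v(w)\one-\bar\alpha^*(w)-\bar G(w)\bar y(w). \]
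By the definitions of $S_1$ and $S_2$, we have $e(z)\cdot\bar y(w)=0$ and $\bar x(z)\cdot f(w)=0$ for all $z,w\in Z$.

The vectors $e(z)/\mu$ thus form a bounded subset of the subspace orthogonal to all the $\bar y(w)$.
Enclose them in a simplex of this subspace, and call its vertices, of which there are at most $N+R+2$, the \emph{bets} of Player~1.
Define the bets of Player~2 in the same way from the vectors $f(w)/\mu$.

In the game $H$ each player chooses a label, and a player who chooses $\star$ also chooses a bet.
If the labels are $a$ and $b$, the payoff is $\bar G_{a,b}$, plus $e_b$ if Player~1 chose the bet $e$, plus $f_a$ if Player~2 chose the bet $f$.
The bets do not depend on the parameter, so the size and the slopes of $H$ are as claimed.

At $z\in Z$, let Player~1 draw his label from $\bar x(z)$ and, upon drawing $\star$, choose a random bet with mean $e(z)/\mu$.
Every bet of Player~2 then has expected payoff $0$.
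Against any pure strategy with label $b$, the expected payoff is therefore
\[ (\bar G(z)^T\bar x(z))_b+e(z)_b=v(z)+\bar\alpha(z)_b\ge v(z). \]
In the same way, at $w\in Z$ Player~2 holds every pure strategy with label $a$ to $v(w)-\bar\alpha^*(w)_a\le v(w)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: the upper bound}

Let $G$ have size at most $n$ and stakes at most $1$, and fix optimal strategies $x(z),y(z)$ for every $z$.
Set $\eta:=\delta/5$ and $m:=\lceil8\eta^{-2}\ln(4n)\rceil$.
We approximate the strategies by sampling, as in Alth\"ofer (1994), Lipton and Young (1994), and Babai and Kimmel (1997).
The entries of $G'$ lie in $[-2,2]$, and $2n\exp(-m\eta^2/8)<1$.
By Hoeffding's inequality there are $\hat x(z)$ and $\hat y(z)$, each an average of $m$ pure strategies, such that
\[ \|(x(z)-\hat x(z))^TG'\|_\infty\le\eta,\qquad \|G'(y(z)-\hat y(z))\|_\infty\le\eta. \]
Call $(\hat x(z),\hat y(z))$ the \emph{type} of $z$. There are at most $n^{2m}$ types.

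Write $u[z,w]$ for the slope of the secant of $u$ through $z$ and $w$.
Suppose that $z<w<z^*$, and that $z$ and $z^*$ have the same type. By Statement~(A.1),
\begin{align*}
u[z,w]&\le x(w)^TG'y(z)\le x(w)^TG'y(z^*)+2\eta\le u[w,z^*]+2\eta,\\
u[z,w]&\ge x(z)^TG'y(w)\ge x(z^*)^TG'y(w)-2\eta\ge u[w,z^*]-2\eta.
\end{align*}
Since $u[z,z^*]$ is a weighted average of $u[z,w]$ and $u[w,z^*]$, both are within $2\eta$ of it.
Letting $w\downarrow z$, we see that $u'(z)$, if it exists, is also within $2\eta$ of $u[z,z^*]$.

Now let $z_1<\dots<z_T$ witness $T$ oscillations of slope $\delta$, and consider the pairs $(z_1,z_2),(z_3,z_4),\dots$.
If $\lfloor T/2\rfloor>n^{4m}$, then there are two pairs $(z,w)$ and $(z^*,w^*)$, with $z<w<z^*<w^*$,
such that $z$ has the type of $z^*$ and $w$ has the type of $w^*$.
Apply the previous paragraph to $z<w<z^*$ and to $w<z^*<w^*$.
It shows that $u'(z)$ and $u'(w)$ are both within $4\eta$ of $u[w,z^*]$.
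Hence $|u'(z)-u'(w)|\le8\eta<2\delta$, a contradiction.
Therefore $T\le2n^{4m}+1$, which gives the upper bound.

\subsection{Proof of Theorem~\ref{thm:main}: the lower bound}

We will index the oscillations by words, and each player will send a short random fingerprint of his word.
The slope of the expected payoff will be $\pm1$ when the two words agree, and close to $0$ otherwise.
A small additional term, which compares the words lexicographically, will penalize a player who uses the wrong word.

Let $r$ be a large multiple of $4$, and set
\[ k:=r^2,\qquad q:=2^{k/2},\qquad \eta:=2^{-r/4},\qquad \lambda:=k^{-3},\qquad W:=13q. \]
We take $r$ so large that $\eta+\lambda k\eta\le\lambda/2$ and $\lambda W\ge20$.

\paragraph{Words.}
At most $2^{k/2}$ of the $2^k$ matrices in $\dF_2^{r\times r}$ have rank at most $r/4$,
because each of them is a product of an $r\times\frac r4$ matrix and an $\frac r4\times r$ matrix.
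We can therefore greedily choose $X_0,\dots,X_{q-1}\in\dF_2^{r\times r}$ whose pairwise differences have rank larger than $r/4$.
This is a rank-metric code in the sense of Delsarte (1978).

A \emph{word} is a sequence $i=(i_1,\dots,i_k)$ of digits in $\{0,\dots,q-1\}$. Its \emph{position} and \emph{sign} are
\[ c_i:=2\sum_{h=1}^kW^{k+1-h}i_h,\qquad \sigma(i):=(-1)^{i_k}. \]
Along the lexicographic order the positions increase, with gaps larger than $2$, and the signs alternate, since $q$ is even.

Divide a $k\times k$ matrix into an $r\times r$ grid of blocks, each of size $r\times r$, and number the blocks $1,\dots,k$.
Let $Y_\ell(i)\in\dF_2^{k\times k}$ have $X_{i_\ell}$ in block $\ell$ and zeros elsewhere, and let $Y_{\le m}(i):=\sum_{\ell\le m}Y_\ell(i)$.
For $a,b\in\dF_2^k$ and $0\le m\le k$ set
\[ \chi_\ell^{a,b}(i):=(-1)^{a^TY_\ell(i)b},\qquad \Psi^{a,b}_m(i,j):=\prod_{\ell\le m}\chi^{a,b}_\ell(i)\chi^{a,b}_\ell(j). \]
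Let $E_m(i,j)$ be the average of $\Psi_m^{a,b}(i,j)$ over all $(a,b)$.
We use the following further functions of the pair $(i,j)$:
\[ \Delta_h:=i_h-j_h,\qquad s_h:=\sgn\Delta_h,\qquad d_h:=|s_h|,\qquad
\kappa:=\sigma(i)E_k+\lambda\sum_{\ell=1}^kE_{\ell-1}s_\ell. \]

\paragraph{The prescribed strategies.}
As in the protocol of Ambainis (1996), one player reports on the rows of his matrix and the other on the columns.
Given a word $i$, Player~1 independently draws a uniform $a\in\dF_2^k$, a uniform $\ell\in\{1,\dots,k\}$,
and a number $\xi\in\{0,\max_jc_j\}$ with mean $c_i$. He announces
\[ a,\quad \ell,\quad \xi,\quad A_1:=a^TY_{\le k}(i),\quad A_2:=a^TY_{\le\ell-1}(i),\quad p:=i_\ell,\quad \sigma:=\sigma(i). \]
Given a word $j$, Player~2 draws $b,\ell',\xi'$ in the same way, where $\xi'$ has mean $c_j$. He announces
\[ b,\quad \ell',\quad \xi',\quad B_1:=Y_{\le k}(j)b,\quad B_2:=Y_{\le\ell'-1}(j)b,\quad p':=j_{\ell'}. \]
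Let $G$ be the linear game whose pure strategies are the possible announcements, and whose payoff at $z$ is
\[ \Bigl(\sigma\,(-1)^{A_1b+a^TB_1}+\tfrac1k\,\one_{\ell=\ell'}\,\sgn(p-p')\,(-1)^{A_2b+a^TB_2}\Bigr)
\Bigl(z-\frac{\xi+\xi'}2\Bigr). \]
Its size is at most $4kq2^{3k}$, and its slopes are at most $1+1/k$ in absolute value.
The mixed strategies $x_i$ and $y_j$ just described satisfy
\begin{equation}\label{eq:kernel}
x_i^TG(z)y_j=\kappa(i,j)\Bigl(z-\frac{c_i+c_j}2\Bigr).
\end{equation}

\paragraph{Local inequalities.}
To apply Proposition~\ref{prop:bets} we need bounds on nonnegative rank.
We obtain them by adding up inequalities, each of which involves only $O(k)$ bits of each word.

Let $\Omega(a,b,h)$ be the set of pairs $(a',b')$ such that $a'$ agrees with $a$ outside the rows of block $h$,
and $b'$ agrees with $b$ outside the columns of block $h$.
A \emph{view} is a tuple $\pi=(a,b,h,g)$ with $a,b\in\dF_2^k$ and $h,g\in\{1,\dots,k\}$.
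Let $\pi(i)$ consist of the two digits $i_h$ and $i_g$, and of the signs $\chi_\ell^{a',b'}(i)$ for all $\ell$ and all $(a',b')\in\Omega(a,b,h)$.

The map $i\mapsto\pi(i)$ takes at most $2^{4k}$ values.
Indeed, the two digits take $k$ bits, and they determine the signs of block $h$.
There are $2(r-1)$ other blocks $\ell$ in the row or the column of block $h$,
and the signs of such a block are determined by $Y_\ell(i)b$ or by $a^TY_\ell(i)$, respectively, which takes $r$ bits.
The sign of each remaining block is constant on $\Omega(a,b,h)$ and takes one bit.

A function of $(i,j)$ is \emph{local} if, for some view $\pi$, it is determined by $\pi(i)$ and $\pi(j)$.
Write $F_1\succeq F_2$ if $F_1-F_2$ is a sum of nonnegative local functions.
There are $k^22^{2k}$ views. Grouping the summands by their view, and then by the value of $\pi(j)$, we find that
\begin{equation}\label{eq:rank}
F\succeq0\quad\Longrightarrow\quad F\text{ has nonnegative rank at most }k^22^{6k}.
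\end{equation}

\begin{proposition}\label{prop:C}
For all $h,\ell\in\{1,\dots,k\}$,
\begin{enumerate}
\item[(C.1)] $E_{h-1}|\Delta_h|\succeq|\Delta_h|-2q\sum_{g<h}d_g$.
\item[(C.2)] If $\ell<h$, then $E_{\ell-1}s_\ell\Delta_h\succeq-qd_\ell$.
\item[(C.3)] If $\ell>h$, then $E_{\ell-1}s_\ell\Delta_h\succeq-\eta|\Delta_h|$.
\item[(C.4)] $\sigma(i)E_k\Delta_h\succeq-\eta|\Delta_h|$.
\item[(C.5)] $5\sum_gd_g\succeq\pm(\kappa-\sigma(i))$ and $5\sum_gd_g\succeq\pm(\kappa-\sigma(j))$.
\item[(C.6)] $\kappa\cdot(c_i-c_j)/2\succeq5\sum_gd_g$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $(a,b)$, and let $e_g$ be the indicator of $\chi_g^{a,b}(i)\ne\chi_g^{a,b}(j)$.
Then $d_g-e_g$ is nonnegative and local, so $d_g\succeq e_g$. Moreover,
\begin{equation}\label{eq:parity}
0\le1-\Psi_m^{a,b}\le2\sum_{g\le m}e_g.
\end{equation}
Hence $\Psi^{a,b}_{h-1}|\Delta_h|-|\Delta_h|+2q\sum_{g<h}e_g$ is nonnegative, and it is local for the view $(a,b,h,h)$.
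Replacing $e_g$ by $d_g$ and averaging over $(a,b)$ gives Statement~(C.1).

The function $\Psi^{a,b}_{\ell-1}s_\ell\Delta_h+qd_\ell$ is nonnegative, and it is local for the view $(a,b,h,\ell)$.
Averaging gives Statement~(C.2).

For the next two statements, let $m\ge h$, and let $\bar\Psi_m$ be the average of $\Psi_m^{a',b'}$ over $\Omega(a,b,h)$.
Up to sign, $\bar\Psi_m(i,j)$ is the average over $\alpha,\beta\in\dF_2^r$ of
\[ (-1)^{\alpha^T(X_{i_h}-X_{j_h})\beta+\alpha^T\gamma_1+\gamma_2^T\beta}, \]
where $\gamma_1,\gamma_2\in\dF_2^r$ do not depend on $\alpha$ and $\beta$.
The average over $\alpha$ vanishes unless $(X_{i_h}-X_{j_h})\beta=\gamma_1$.
If $i_h\ne j_h$, this equation holds for at most a fraction $\eta$ of the vectors $\beta$, and so $|\bar\Psi_m|\le\eta$.
Consequently, the functions
\[ \bar\Psi_{\ell-1}s_\ell\Delta_h+\eta|\Delta_h|\quad(\ell>h)\qquad\text{and}\qquad\sigma(i)\bar\Psi_k\Delta_h+\eta|\Delta_h| \]
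are nonnegative. They are local for the views $(a,b,h,\ell)$ and $(a,b,h,k)$, respectively.
The average of $\bar\Psi_m$ over $(a,b)$ is $E_m$, and Statements~(C.3) and~(C.4) follow.

By \eqref{eq:parity}, the functions $2\sum_ge_g\pm\sigma(i)(\Psi_k^{a,b}-1)$ are nonnegative, and they are local.
The same holds for $d_\ell\pm\Psi^{a,b}_{\ell-1}s_\ell$.
Replacing $e_g$ by $d_g$ and averaging, we obtain $(2+\lambda)\sum_gd_g\succeq\pm(\kappa-\sigma(i))$.
Since $2d_k\succeq\pm(\sigma(i)-\sigma(j))$, Statement~(C.5) follows.

Finally, Statements~(C.1)--(C.4) give
\[ \kappa\Delta_h\ \succeq\ (\lambda-\eta-\lambda k\eta)|\Delta_h|-3\lambda q\sum_{g<h}d_g
\ \succeq\ \frac\lambda2\,d_h-3\lambda q\sum_{g<h}d_g. \]
Multiply by $W^{k+1-h}$ and sum over $h$. The left-hand side becomes $\kappa\cdot(c_i-c_j)/2$.
On the right-hand side, the coefficient of $d_g$ is at least
\[ \lambda W^{k+1-g}\Bigl(\frac12-\frac{3q}{W-1}\Bigr)\ge\frac{\lambda W}4\ge5. \]
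This proves Statement~(C.6).
\end{proof}

\paragraph{The game.}
Let $Z$ be the union of the disjoint intervals $[c_i-1,c_i+1]$.
For $z=c_i+t$ with $|t|\le1$, set $v(z):=\sigma(i)t$, $x(z):=x_i$, and $y(z):=y_i$.
By \eqref{eq:kernel}, at $z=c_i+t$ and $w=c_j+t'$ the functions in Proposition~\ref{prop:bets} are
\[ S_1=\kappa\,\frac{c_i-c_j}2+t\,(\kappa-\sigma(i)),\qquad S_2=\kappa\,\frac{c_i-c_j}2-t'\,(\kappa-\sigma(j)). \]
By Statements~(C.5) and~(C.6), we have $S_1\succeq0$ for $t=1$ and for $t=-1$.
In general, $S_1$ is the combination of these two functions with the weights $(1\pm t)/2$, which depend only on $z$.
By \eqref{eq:rank}, its nonnegative rank is at most $2k^22^{6k}$. The same holds for $S_2$.

For large $r$, Proposition~\ref{prop:bets} with $\ep=1/k$ now yields a linear game $H$ of size at most $2^{7k}$,
whose slopes are at most $(1+1/k)^2$ in absolute value, and whose value has derivative $\sigma(i)$ at $c_i$ for every word $i$.
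For $\tau>0$ consider the linear game
\[ z\ \mapsto\ \delta\tau\,H\Bigl(\frac{z-1/2}\tau\Bigr)=\delta\,(z-\tfrac12)H'+\delta\tau H(0). \]
Since $\delta<2$, for large $r$ we have $\frac\delta2(1+1/k)^2<1$.
For small $\tau$ the stakes of this game are then at most $1$, and all the points $\frac12+\tau c_i$ lie in $(0,1)$.
At these points its value has derivative $\delta\sigma(i)$. Hence
\[ T_\delta(2^{7k})\ge q^k=2^{k^2/2}. \]
Given $n$, let $r$ be the largest multiple of $4$ with $2^{7r^2}\le n$.
Then $k^2/2=(1-o(1))(\log_2n)^2/98$, which completes the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:price}}

\paragraph{Part (i).}
We compute $u_n$ by repeated folding, a device familiar from Ben-Tal and Nemirovski (2001) and Telgarsky (2016).
Set $t_0:=2z-1$, $t_\ell:=3|t_{\ell-1}|-2$ for $1\le\ell\le n$, and $t_{n+1}:=|t_n|-1$.
By the symmetry and the self-similarity of the Cantor set,
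\[ u_n=\tfrac12\,3^{-n}\max\{t_{n+1},0\}=\tfrac14\,3^{-n}\bigl(|t_n|-1+|t_{n+1}|\bigr). \]
Let $Z$ be $[0,1]$ without the finitely many zeros of the functions $t_\ell$. For $z,w\in Z$ write
\[ B_f(z,w):=f(w)-f(z)-f'(z)(w-z),\qquad D_\ell(z,w):=|t_\ell(w)|-\sgn(t_\ell(z))\,t_\ell(w). \]
Each $D_\ell$ has nonnegative rank at most $2$.
Since $B_{t_0}=0$ and $B_{|t_\ell|}=D_\ell+\sgn(t_\ell(z))B_{t_\ell}$, induction gives
\[ B_{|t_\ell|}=D_\ell+\sum_{h<\ell}\nu_{\ell,h}(z)D_h,\qquad\text{with }|\nu_{\ell,h}(z)|\le3^{\ell-h}. \]
Let $g:=4\sum_{\ell=0}^{n+1}7^{n+1-\ell}|t_\ell|$ and $f:=g+u_n$.
The coefficient of each $D_h$ in $B_g$ is at least $4(1-\sum_{p\ge1}(3/7)^p)=1$,
and its coefficient in $B_{u_n}$ is at most $1$ in absolute value.
Hence $B_f$ and $B_g$ have nonnegative rank at most $2(n+2)$.

Choose affine functions $L_1,L_2,L_3$ whose convex hull contains all tangents of $f$ and $g$, and set $G_{a,b}:=L_a-L_b$.
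Let $x(z)$ be a mixture that yields the tangent of $f$ at $z$, and let $y(w)$ be a mixture that yields the tangent of $g$ at $w$.
With $v=u_n$ we get $S_1(z,w)=B_g(w,z)$ and $S_2(z,w)=B_f(z,w)$.
Proposition~\ref{prop:bets} gives a linear game of size at most $4n+17$ whose value is $u_n$ on $Z$, and by continuity on $[0,1]$.

\paragraph{Part (ii).}
The argument parallels the one-way communication lower bound for comparing two integers
(see Miltersen, Nisan, Safra, and Wigderson (1998)).
Let $G$ have value function $u_n$, stakes at most $M$, and $N$ columns. Fix optimal strategies $x(z),y(z)$.

Let $\xi_1,\dots,\xi_n$ be independent uniform signs, and let $I_0:=[0,1]$.
Let $I_\ell$ be the left third of $I_{\ell-1}$ if $\xi_\ell=1$, and its right third otherwise.
Let $z_\ell$ be the midpoint of $I_{\ell-1}$, and let $w$ be the left endpoint of $I_n$. Then
\[ u_n(z_\ell)=|I_{\ell-1}|/6,\qquad u_n(w)=0,\qquad 0<\xi_\ell(z_\ell-w)\le|I_{\ell-1}|/2. \]
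Statement~(A.1) therefore gives $\xi_\ell\,x(z_\ell)^TG'y(w)\ge1/3$ for every $\ell$.
So for every realization of the signs, there is a column $b$ for which
\[ F_b:=\sum_{\ell=1}^n\xi_\ell\,(x(z_\ell)^TG')_b\ \ge\ n/3. \]
The point $z_\ell$ depends only on $\xi_1,\dots,\xi_{\ell-1}$.
Hence, for fixed $b$, the terms of $F_b$ are martingale differences bounded by $2M$.
By Azuma's inequality, the probability that $F_b\ge n/3$ is at most $\exp(-n/(72M^2))$.
Summing over $b$ gives $1\le N\exp(-n/(72M^2))$.

\paragraph{Part (iii).}
Choose $\ep>0$ with $(1+2\ep)^2\le M$.
Let $G$ be the given game, and fix one of the intervals in Statement~(A.2).
Let $X$ and $Y$ be the closed convex hulls of the strategies $x(z)$ and $y(z)$ on its interior.
By Statements~(A.2) and~(B.2), $\|x^TGy\|\le1$ for all $x\in X$ and $y\in Y$.

The set $D:=X-X$ is the unit ball of a norm on its span, whose dimension is at most $n$.
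By the standard volume bound, in this norm $X$ contains an $\frac\ep2$-net $\mathcal N$ of at most $(1+4/\ep)^n$ points,
and $D$ contains a $\frac12$-net $\mathcal N'$ of at most $5^n$ points.
From $D\subseteq\mathcal N'+\frac12D$ we get $D\subseteq2\conv\mathcal N'$.
Hence the finite set $X^*:=\mathcal N+\ep\mathcal N'$ satisfies
\[ X\subseteq\conv X^*\qquad\text{and}\qquad X^*\subseteq X+\ep(X-X). \]
Define $Y^*$ in the same way, and consider the linear game with entries $x^TGy$, for $x\in X^*$ and $y\in Y^*$.
Its size is at most $(5+20/\ep)^n$ and its stakes are at most $(1+2\ep)^2$.

The vector $x(z)$ is a mixture of points of $X^*$.
By Statement~(A.2), it yields exactly $u(z)$ against every point in the affine hull of $Y$, and so against every point of $Y^*$.
The analogous claim holds for $y(z)$. Hence the value of the new game is $u$ on the interval.
There are $2^{O(n)}$ intervals, and Statement~(B.3) completes the proof of Theorem~\ref{thm:price}.

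\section{Discussion}
\label{sec:discussion}

With three states of nature, the value at a prior $p=(p_0,p_1,p_2)$ is $\val(p_0G^0+p_1G^1+p_2G^2)$,
where $G^k$ is the payoff matrix in state $k$.
Theorem~\ref{thm:stakes} does not extend to this case, even for polynomials.

\begin{proposition}
There is a polynomial on the simplex of priors over three states, all of whose tangent planes stay in $[-1,1]$ over the simplex,
that is not the value function of any finite game with payoffs in $[-1,1]$.
\end{proposition}

\begin{proof}
Let
\[ F(p):=-\int_{p_1}^\infty\frac{(p_0+p_2)^2\,(t^2-p_0p_2)^2}{(p_0+t+p_2)^6}\,dt,\qquad U(p):=-p_1+\gamma F(p). \]
Expanding the numerator in powers of $p_0+t+p_2$ shows that $F$ is a polynomial divided by $(p_0+p_1+p_2)^5$.
Thus $U$ is a polynomial on the simplex.
It is homogeneous of degree $1$, so the values of a tangent plane at the three vertices are the three partial derivatives of $U$.
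Since $\partial F/\partial p_1\ge0$, these lie in $[-1,1]$ when $\gamma>0$ is small.

Suppose that $U(p)=\val(\sum_kp_kG^k)$ on the simplex, with all payoffs in $[-1,1]$. By homogeneity this holds for all positive $p$.
For $\theta\in(0,1)$ set $\rho:=\sqrt{\theta(1-\theta)}$ and $p:=(\theta,\rho,1-\theta)$. At this point $\partial U/\partial p_1=-1$.
Let $x$ be optimal for Player~1 at $p$, and let $y$ be a limit point of optimal strategies of Player~2 at $p+(0,\ep,0)$, as $\ep\downarrow0$.
Then $y$ is optimal at $p$, and Statement~(A.1) gives $x^TG^1y\le-1$.
Hence $G^1=-1$ on the product of the supports of $x$ and $y$.
It follows that $\gamma F(p)$ is the value of the corresponding submatrix of $\theta G^0+(1-\theta)G^2$.

There are finitely many submatrices, so $F(p)$ agrees with a single rational function of $\theta$ for infinitely many $\theta$.
On the other hand, $F(\theta,\pm\rho,1-\theta)=A(\theta)\pm B(\theta)\rho$ for some rational functions $A$ and $B$,
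and $B(\theta)>0$ because $F$ is strictly increasing in $p_1$ on $[-\rho,\rho]$.
Therefore $\theta(1-\theta)$ is the square of a rational function, a contradiction.
\end{proof}

Some questions remain for two states.
Our proof of Theorem~\ref{thm:stakes} gives no bound on the size, and we do not know whether Theorem~\ref{thm:price}(iii) holds for $M=1$.
We have not determined how the exponent in Theorem~\ref{thm:main} depends on $\delta$.
Finally, the games that prove its lower bound use finely tuned payoffs, and their oscillations lie in a short interval of priors.
It would be interesting to know whether superpolynomially many oscillations can occur when every payoff is $1$ or $-1$.

\end{document}
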